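# EXACT UNIFORM ERROR OF ISOTONIZED KERNEL REGRESSION ESTIMATORS UNDER EQUAL SPACING

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $Y_i=g(i/n)+e_i$, where $g$ is nondecreasing and $e_1,e_2,\dots$ is one i.i.d. sequence with mean zero and finite variance $\sigma^2>0$. Cheng and Lin (1979) smoothed such data with a kernel, isotonized the result with arbitrary weights, and proved consistency. We ask how much the isotonic step reduces the uniform error.

Put $r_n=(\log n/n)^{1/3}$. Let the kernel be bounded, symmetric, unimodal and compactly supported, and let the bandwidth satisfy $a_n/r_n\to c<\infty$. Suppose that $E[|e_1|^3/\log^2(2+|e_1|)]<\infty$. On an interval $J$ interior to the one used for isotonizing, the uniform error with equal weights, divided by $r_n$, converges w.p.1 to a constant given by a convex minimization over kernels. This holds for a fixed $g\in C^1$ that is not constant on $J$, in which case the moment condition is also necessary. It also holds for the worst case over nondecreasing functions with a given Lipschitz constant. For example, if $a_n=n^{-1/3}$, the limit for fixed $g$ is $(2\sigma^2\max_J g')^{1/3}$, while the error before isotonizing is of larger order.

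For $c>0$, isotonizing *before* smoothing is asymptotically at least as good as isotonizing afterwards with any weights. It is strictly better exactly when $c$ lies below an explicit threshold. Finally, for fixed $g$ we show that including the end points destroys the gain from isotonizing afterwards infinitely often.

*AMS subject classifications:* Primary 62G08; Secondary 60F15.

*Key words and phrases:* Isotonic regression; kernel estimator; exact constant; strong uniform convergence.

**1. Introduction.** Suppose that we observe
$$Y_i=g(i/n)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $g$ is an unknown nondecreasing function on $[0,1]$. The errors form a single i.i.d. sequence, the same for all $n$, with mean zero and variance $\sigma^2\in(0,\infty)$. Cheng and Lin (1979), who allow more general designs, bound the almost sure uniform error of a kernel estimator. Their leading example uses the bandwidth $n^{-1/3}$ and a third moment. They then isotonize the estimator, leave the weights free, and conclude only that it is consistent. These two parts of their paper suggest a question: what does the isotonic step do to the uniform error, and could other weights do better?

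Monotonizing cannot increase the uniform error; see Chernozhukov, Fernández-Val and Galichon (2009), and Yang and Barber (2019) for finite sample bounds. Mukerjee (1988) studied the two steps in the reverse order. Mammen (1991) compared the two orders at bandwidths near $n^{-1/5}$. There they agree to first order, and the winner in mean square error depends on the kernel; see also Durot and Lopuhaä (2014). Pointwise limit laws at bandwidth $n^{-1/3}$ were found by van der Vaart and van der Laan (2003) and Anevski and Hössjer (2006).

To our knowledge, exact uniform errors are known only when one of the two steps is absent or negligible. Stadtmüller (1986) treats kernel smoothing alone. Durot, Kulikov and Lopuhaä (2012) treat isotonic regression alone, with more than three moments, and obtain a Gumbel law. We consider bandwidths of order at most $(\log n/n)^{1/3}$, which is the optimal order for uniform estimation of Lipschitz functions (Korostelev (1993)). In this range both steps contribute to the leading constant. We obtain that constant almost surely and under the weakest moment condition, but not a second order limit law.

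The constants are found in Section 2 and compared in Section 3. Section 4 concerns the end points. We borrow the use of functional laws for increments from Révész (1979) and Deheuvels and Mason (1992). The form of the criterion (2.1) comes from optimal recovery (Donoho (1994)), and one-sided triangular kernels appear in the confidence bands of Dümbgen (2003).

We now list the estimators. Fix $0<a<b<1$, and write $\bar f(s,t)$ for the average of $f$ over $[s,t]$. The isotonic regression of $f$ on $[a,b]$ is
$$If(x)=\sup_{a\le s\le x}\ \inf_{x<t\le b}\bar f(s,t),\qquad a\le x<b,\tag{1.2}$$
extended by constants outside $[a,b)$. It is the right derivative of the greatest convex minorant of $\int_a^x f$ (Barlow et al. (1972)).

Let $k$ be a bounded symmetric density that is nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$. Put $k_s(t)=s^{-1}k(t/s)$, and let $k_0$ be the unit mass at $0$. Let $h_n(z)=Y_i$ for $(i-1)/n<z\le i/n$.

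(a) The kernel estimator of Cheng and Lin, with bandwidth $a_n\ge0$, is
$$g_{1n}=k_{a_n}*h_n.\tag{1.3}$$

(b) Their isotonic estimator, with equal weights and a continuum in place of their grid, is $g_n^{SI}=Ig_{1n}$. For $a_n=0$ it is the isotonic least squares estimator.

(c) A *correction* of $g_{1n}$ is any estimator $\tilde g_n$ satisfying
$$\inf_{x\le z\le b}g_{1n}(z)\le\tilde g_n(x)\le\sup_{a\le z\le x}g_{1n}(z),\qquad a\le x\le b.\tag{1.4}$$
For $a_n>0$ this includes the increasing rearrangement, and isotonic regression with any positive weights, even weights chosen from the data.

(d) The reverse order gives $g_n^{IS}=k_{a_n}*Ih_n$.

**2. Exact Rates of Uniform Convergence.** We use the following notation throughout.

(I) $r_n=(\log n/n)^{1/3}$, $\rho=\sigma\sqrt{2/3}$, and $c_n=a_n/r_n\to c\in[0,\infty)$. Also $J\subset(a,b)$ is a closed interval of positive length, $\|f\|_J=\sup_J|f|$, and $\|f\|$ is the norm of $L_2(\mathbb R)$.

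(II) There are two cases.

- *Case A.* The function $g\in C^1[0,1]$ is fixed, and $\beta=\max_Jg'>0$. Put $p(t)=\beta t$ and $D_n(\hat g)=r_n^{-1}\|\hat g-g\|_J$.
- *Case B.* The function $g$ ranges over all nondecreasing functions with Lipschitz constant at most $\beta>0$. Put $p(t)=\beta t_+$ and $D_n(\hat g)=r_n^{-1}\sup_g\|\hat g-g\|_J$.

(III) Define convex classes $\mathcal M_0\subset\mathcal M_1\subset\mathcal M_2\subset\mathcal M_3$ of laws, admitting only those with a finite mean and a square integrable density.

- $\mathcal M_0$ contains only $k_c$.
- $\mathcal M_1$ consists of the laws $k_c*\nu$, where $\nu$ is a mixture of uniform laws $U[0,t]$, $t\ge0$.
- $\mathcal M_2$ consists of the laws $k_c*\nu$, where $\nu$ is any law on $[0,\infty)$.
- $\mathcal M_3$ consists of all laws stochastically at least as large as $k_c$.

Set
$$R(\mu)=\int p\,\mu+\rho\|\mu\|,\qquad \Lambda_j=\inf_{\mu\in\mathcal M_j}R(\mu).\tag{2.1}$$
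Thus $\Lambda_0\ge\Lambda_1\ge\Lambda_2\ge\Lambda_3$, with $\Lambda_0=\infty$ if $c=0$.

(IV) For $x\in[a,b]$ put
$$f^x(t)=r_n^{-1}[f(x+r_nt)-g(x)],\qquad \varepsilon_x(t)=r_n^{-1}e_{\lceil n(x+r_nt)\rceil}.$$
Let $|f|_T=\sup_{|t|\le T}|\int_0^tf|$ and $\mathcal B=\{u:\|u\|\le\rho\}$.

The moment condition is
$$E\big[|e_1|^3/\log^2(2+|e_1|)\big]<\infty.\tag{2.2}$$

If $c>0$, truncation shows that the infima in (2.1) are unchanged when $\mu$ is required to have compact support. If $c=0$, then
$$\Lambda_1=\Lambda_2=\Lambda_3=y_0:=(2\beta\sigma^2)^{1/3}.\tag{2.3}$$
Indeed, $u(t)=(y_0-\beta t)_+1_{\{t\ge0\}}$ has norm $\rho$. Hence $R(\mu)\ge\int\mu(p+u)\ge y_0$ on $\mathcal M_3$, with equality for the triangular density proportional to $u$.

We need two properties of $I$. By (1.2),
$$If(x)\ge\inf_{x<t\le b}\bar f(s,t)\qquad\text{for every } s\in[a,x].\tag{2.4}$$
If $s=s(x)$ is the last point of $[a,x]$ at which $\int_a^\cdot f$ touches its convex minorant, then
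$$If(x)=If(s)\le\bar f(s,t)\qquad\text{for every } t\in(s,b].\tag{2.5}$$

In the proofs we replace $g$ by the nondecreasing function $g(\lceil nz\rceil/n)$, which differs from it by $O(1/n)$. Then $h_n^x=g^x+\varepsilon_x$ and $g_{1n}^x=k_{c_n}*h_n^x$. In Case B all upper bounds are uniform in $g$.

The first lemma says that the local shapes of the noise fill out the ball $\mathcal B$ and nothing more.

**LEMMA 1.** Assume (2.2). Let $X_n\subset[a,b]$ be nonrandom sets of at least $n^{1/3}/\log^3n$ points, spaced at least $r_n\log n$ apart. Then w.p.1, for all $T>0$ and all $u\in\mathcal B$,

(i) $\sup_{x\in[a,b]}\inf_{w\in\mathcal B}|\varepsilon_x-w|_T\to0$;

(ii) $\min_{x\in X_n}|\varepsilon_x-u|_T\to0$;

(iii) $\liminf_n|\varepsilon_a-u|_T=0$.

**PROOF.** We use the following strong approximation (Major (1976); Csörgő and Révész (1981), Section 2.6). Let $H$ be positive and continuous. Suppose that, for some $\delta>0$ and all large $t$, $H(t)/t^{2+\delta}$ is nondecreasing and $H(t)/t^3$ is nonincreasing. If $EH(|e_1|)<\infty$, then on a suitable space $e_1+\dots+e_n-\sigma W(n)=o(H^{-1}(n))$ w.p.1, where $W$ is a Wiener process.

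Under (2.2) this error is $o(nr_n^2)$. We may therefore replace $\int_0^t\varepsilon_x$ by
$$\sigma[W(nx+nr_nt)-W(nx)]/(nr_n^2),$$
which is distributed as $\sigma(\log n)^{-1/2}$ times a two-sided Wiener process.

Révész (1979) proved the following. Let $\ell_N\le N$ and $N/\ell_N$ be nondecreasing, with $\log(N/\ell_N)/\log\log N\to\infty$. Then w.p.1 the functions
$$t\mapsto\frac{W(s+\ell_Nt)-W(s)}{(2\ell_N\log(N/\ell_N))^{1/2}},\qquad 0\le s\le N-\ell_N,$$
approach, uniformly in $s$ and in the supremum norm on $[0,1]$, the set of integrals of functions in the unit ball of $L_2[0,1]$. Taking $\ell_n=2Tnr_n$ gives (i), because $\log(1/r_n)\sim\frac13\log n$.

For (ii) and (iii) it suffices, by separability, to treat one $u$ with $\alpha=\|u\|^2/(2\sigma^2)<1/3$. The Cameron–Martin formula and symmetry give, for $\eta>0$ and large $n$,
$$P(|\varepsilon_x-u|_T<\eta)\ge n^{-\alpha}P(|\varepsilon_x|_T<\eta)\ge\tfrac12n^{-\alpha}.$$
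These events are independent for distinct $x\in X_n$. All of them fail with probability at most $\exp(-\frac12n^{1/3-\alpha}/\log^3n)$, which is summable. This proves (ii).

For (iii), take $n_j=\lfloor j^\tau\rfloor$ with $3<\tau<1/\alpha$. The intervals $n_j[a-Tr_{n_j},a+Tr_{n_j}]$ are eventually disjoint, and $\sum n_j^{-\alpha}=\infty$. The second Borel–Cantelli lemma applies. □

If $\psi$ vanishes outside $[-T,T]$ and has total variation $V$, integration by parts gives $|\int\psi f|\le V|f|_T$. Hence (i) implies
$$\Big|\int\psi\,\varepsilon_x\Big|\le\rho\|\psi\|+o(1),\tag{2.6}$$
uniformly in $x$ and in all such $\psi$ with $T$ and $V$ bounded.

Now fix $\ell>0$, and split a long interval into pieces with lengths between $\ell$ and $2\ell$. We find that
$$|\bar\varepsilon_x(s,t)|\le\rho\ell^{-1/2}+o(1)\qquad\text{whenever } t-s\ge\ell,\tag{2.7}$$
uniformly over subintervals of the rescaled $[a,b]$. The same bound holds for $k_{c_n}*\varepsilon_x$, which is a mixture of translates of $\varepsilon_x$.

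The raw noise $\varepsilon_x$ is far from bounded in $L_2$. The next lemma shows that isotonizing brings its positive part within the ball.

**LEMMA 2.** Assume (2.2), and let $v=Ih_n$. Then w.p.1, for every $T$,
$$\limsup_n\ \sup_{x\in J}\big\|(v^x-g^x)_+1_{[-T,T]}\big\|\le\rho .$$

**PROOF.** Fix $\eta>0$ and put $\phi=(v^x-g^x-\eta)_+$. Call the finitely many maximal intervals on which $v^x$ is constant *blocks*. On each block $\phi$ is nonincreasing. If $t$ lies in a block that starts at $s$, then $\int_s^t(h_n^x-v^x)\ge0$ by (2.5). Consequently
$$\int(h_n^x-v^x)\phi\ge0\quad\text{over each block.}$$
If moreover $t>s$ and $\phi(t)>0$, then $\bar\varepsilon_x(s,t)>\eta$. By (2.7), this forces $t-s<\ell:=2\rho^2/\eta^2$ for large $n$.

Let $\psi$ equal $\phi$ on each block that contains a point of $[-T,T]$ where $\phi>0$, and let $\psi=0$ elsewhere. Then $\psi=\phi$ on $[-T,T]$, and $\psi$ vanishes outside $[-T-\ell,T+\ell]$.

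On these blocks $v^x$ is bounded above, by (2.5) with $t=s+1$ and (2.7). It is bounded below because it exceeds $g^x$ at the start of each of them. Also, $\psi$ is the restriction of $\phi$ to a single interval, and $v^x$ and $g^x$ are monotone. So the total variation of $\psi$ is bounded uniformly in $n$ and $x$. Summing over the blocks and using (2.6), we get
$$\|\psi\|^2\le\int(v^x-g^x)\psi\le\int\varepsilon_x\psi\le\rho\|\psi\|+o(1).$$
Thus the norm in the lemma is at most $\rho+\eta\sqrt{2T}+o(1)$. Let $\eta\downarrow0$. □

We can now identify each $\Lambda_j$ as a uniform error.

**THEOREM 1.** Assume (2.2). In both Case A and Case B the following hold w.p.1.

(i) $D_n(g_{1n})\to\Lambda_0$.

(ii) $D_n(g_n^{SI})\to\Lambda_1$.

(iii) If $c>0$, every sequence of corrections satisfies
$$\Lambda_2\le\liminf D_n(\tilde g_n)\le\limsup D_n(\tilde g_n)\le\Lambda_0,$$
and some sequence of corrections has $D_n(\tilde g_n)\to\Lambda_2$.

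(iv) $D_n(g_n^{IS})\to\Lambda_3$.

In Case B the same conclusions hold along one nonrandom sequence of functions $g$, in place of the supremum.

**PROOF.** *Upper bounds.* Reversing both coordinate axes preserves monotonicity, the kernel and Lemma 1(i). It therefore suffices to bound the positive errors.

For laws $\mu$ with nonnegative mean and support in a fixed compact set,
$$\int g^x\,d\mu\le\int p\,d\mu+o(1),\tag{2.8}$$
uniformly for $x$ within distance $o(1)$ of $J$. In Case A this holds because $g^x(t)=g'(x)t+o(1)$. In Case B it holds because $g^x\le p+o(1)$.

Let $\nu$ be a compactly supported law on $[0,\infty)$; if $c=0$, take the triangular law that attains (2.3). The densities $k_{c_n}*\nu$ have uniformly bounded variation and converge to $k_c*\nu$ in $L_2$. By (2.6) and (2.8),
$$\int g_{1n}^x\,d\nu=\int(k_{c_n}*\nu)\,h_n^x\le R(k_c*\nu)+o(1).\tag{2.9}$$
For $c>0$ and $\nu$ the unit mass at $0$, this bound holds for all $x\in[a,b]$. It gives the upper bound in (i). It also gives the bound $\Lambda_0$ in (iii), by (1.4) and the monotonicity of $g$.

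For (ii), let $\nu$ be in addition a mixture of the laws $U[0,t]$. Take $x\in J$, and let $s=s(x)$ be as in (2.5) with $f=g_{1n}$. If $x-s\ge\ell r_n$, then (2.5) with $t=x$ and (2.7) give
$$r_n^{-1}[g_n^{SI}(x)-g(x)]\le\rho\ell^{-1/2}+C/\ell+o(1).$$
Here the term $C/\ell$ accounts for the points within $a_n$ of $x$, which are the only ones where $k_{a_n}*g$ can exceed $g(x)$. Choose $\ell$ so large that the bound is less than $R(k_c*\nu)$. If instead $x-s<\ell r_n$, then (2.5) and (2.9) give
$$r_n^{-1}[g_n^{SI}(x)-g(x)]\le r_n^{-1}[g_n^{SI}(s)-g(s)]\le\int g_{1n}^s\,d\nu\le R(k_c*\nu)+o(1).$$
Now take the infimum over $\nu$.

For (iv), let $\mu\in\mathcal M_3$ have compact support, and let $\mu_n$ be $\mu$ shifted to the right by $|c_n-c|$. Then $\mu_n$ is stochastically at least as large as $k_{c_n}$. Since $v=Ih_n$ is nondecreasing, Lemma 2 and (2.8) yield
$$(g_n^{IS})^x(0)=\int k_{c_n}v^x\le\int\mu_ng^x+\int\mu_n(v^x-g^x)_+\le R(\mu)+o(1).$$

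For the last assertion of (iii), let $L_n$ and $U_n$ be the left and right members of (1.4). We have $L_n^x(0)\le\int g_{1n}^x\,d\nu$ for every $\nu$ in (2.9). So the positive error of $L_n$ on $J$ is at most $(\Lambda_2+o(1))r_n$. The median of $L_n$, $g_n^{IS}$ and $U_n$ is a correction, and it does not exceed $\max(L_n,g_n^{IS})$. Since $\Lambda_3\le\Lambda_2$, it satisfies $\limsup D_n\le\Lambda_2$.

*Lower bounds.* We choose sets $X_n\subset J$ as in Lemma 1, at distance at least $r_n\log n$ from the ends of $J$. They are to be such that $g^x\to p$ locally uniformly, and uniformly in $x\in X_n$. In Case A, take points within $O(1/\log n)$ of a maximizer of $g'$ on $J$. In Case B, let $g$ have slopes $0$ and $\beta$ alternately on intervals of length $r_n\log n$, and take points where the slope changes from $0$ to $\beta$.

We have $R(\mu)=\max_{u\in\mathcal B}\int\mu(p+u)$. The integral is affine in each variable and weakly continuous in $u$, and $\mathcal B$ is weakly compact and convex. Under these conditions the minimax theorem of Fan (1953) permits interchanging the maximum and the infimum. So whenever $\Lambda_j<\infty$ there is $u\in\mathcal B$ such that $q=p+u$ satisfies
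$$\int\mu\,q\ge\Lambda_j\qquad\text{for all }\mu\in\mathcal M_j.\tag{2.10}$$
By Lemma 1(ii) there are points $x_n\in X_n$ such that $H_n=h_n^{x_n}$ satisfies $|H_n-q|_T\to0$ for every $T$.

Distant parts of the data do not interfere. The function $g^{x_n}$ is nondecreasing and tends to $p$, and $p(t)\to\infty$ as $t\to\infty$. Hence, by (2.7), for each $K$ there is $T$ with the following property. For large $n$, the averages of $H_n$ and of $k_{c_n}*H_n$ over $[s,t]$ exceed $K$ whenever $|s|\le c+1$ and $t\ge T$.

Take $j=1$ and $\eta>0$. Uniformly for $\eta\le t\le T$, the average of $k_{c_n}*H_n$ over $[0,t]$ tends to $\int(k_c*U[0,t])q$, which is at least $\Lambda_1$. By (2.4),
$$(g_n^{SI})^{x_n}(\eta)\ge\Lambda_1-o(1).$$
Thus $\liminf D_n(g_n^{SI})\ge\Lambda_1-\beta\eta$, and (ii) follows.

Take $j=3$. The function $m(s)=\min_{t\ge s+\eta}\bar q(s,t)$ is continuous, and its least minimizer $\tau(s)$ is measurable and locally bounded. By (2.4), $v^{x_n}(s+\eta)\ge m(s)-o(1)$ uniformly for $|s|\le c+1$. Therefore
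$$(g_n^{IS})^{x_n}(\eta)\ge\int m\,dk_c-o(1)=\int\mu\,q-o(1),\qquad \mu=\int U[s,\tau(s)]\,k_c(ds).$$
This $\mu$ belongs to $\mathcal M_3$, so (2.10) gives (iv) on letting $\eta\downarrow0$.

Take $j=2$ and $c>0$. Then $k_{c_n}*H_n\to k_c*q$ locally uniformly, and $k_c*q\ge\Lambda_2$ on $[0,\infty)$ by (2.10). Moreover, (2.6) gives $k_{c_n}*H_n(t)\ge g^{x_n}(t-c_n)-C$ throughout the rescaled $[a,b]$. Hence $L_n^{x_n}(0)\ge\Lambda_2-o(1)$, which completes (iii).

Taking $j=0$ gives (i) for $c>0$. For $c=0$, use $u=\rho\eta^{-1/2}1_{[0,\eta]}$ and average $g_{1n}^{x_n}-g^{x_n}$ over $[0,\eta]$. This gives $\liminf D_n(g_{1n})\ge\rho\eta^{-1/2}$ for every $\eta>0$. □

**REMARKS.** (a) The bandwidth $a_n=n^{-1/3}$ of Cheng and Lin has $c=0$. In Case A, w.p.1,
$$\Big(\frac n{\log n}\Big)^{1/3}\|g_n^{SI}-g\|_J\to\big(2\sigma^2\max_Jg'\big)^{1/3},\qquad \Big(\frac n{\log n}\Big)^{1/3}\|g_{1n}-g\|_J\to\infty.$$
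So isotonizing improves the rate itself. For $a_n=0$ the first limit is an almost sure form of the leading constant of Durot, Kulikov and Lopuhaä (2012).

(b) If $c>0$, Lemma 1(i) shows that $g_{1n}$ oscillates by $o(r_n)$ over intervals of length $o(r_n)$. Isotonic regression on a grid of mesh $o(r_n)$ then satisfies (1.4) up to $o(r_n)$. The bounds in (iii) therefore apply to the grid estimator of Cheng and Lin with any weights.

(c) In Case A, positive $c$ gives $\Lambda_1<y_0$. To see this, use the triangular law $\nu$ of (2.3), and note that $k_c*\nu$ has the same mean as $\nu$ and a strictly smaller norm.

Condition (2.2) is slightly weaker than a third moment. It cannot be weakened further.

**THEOREM 2.** In Case A, if (2.2) fails, then w.p.1
$$\limsup D_n(g_n^{SI})=\limsup D_n(g_n^{IS})=\infty.$$

**PROOF.** Choose $x_0$ in the interior of $J$ with $g'(x_0)>0$. For each $i$ put $n=\lceil i/x_0\rceil$ and $x=i/n$. Fix $K$, and let $A_i=\{|e_i|>Knr_n^2\}$. Since (2.2) fails, $\sum P(A_i)=\infty$.

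Let $B_i$ be the event that, with $e_i$ replaced by $0$, we have $|\int_0^t\varepsilon_x|\le1+|t|$ whenever $x+r_nt\in[0,1]$. Kolmogorov's inequality on dyadic ranges of $t$ gives $P(B_i^c)=O(1/\log n)$.

The events $A_i$ and $B_i$ are independent. So $C_i=A_i\cap B_i$ satisfies $P(C_i)\sim P(A_i)$, and $P(C_i\cap C_j)\le P(A_i)P(A_j)$ for $i\ne j$. By the inequality of Kochen and Stone (1964),
$$P(C_i\text{ i.o.})\ge\limsup_N\frac{\big(\sum_{i\le N}P(C_i)\big)^2}{\sum_{i,j\le N}P(C_i\cap C_j)}=1 .$$

Suppose that $C_i$ occurs with $e_i>0$; the other sign follows by reflection. Put $\lambda=c+2$. For large $i$ and $t\ge\lambda$, the integrals of $h_n^x$ and of $g_{1n}^x$ over $[-\lambda,t]$ are both at least
$$K-C(1+t)+\int_0^{t-\lambda}g^x,$$
where $C$ does not depend on $K$.

Given $y>0$, there is $t_0$ such that $g^x\ge y+C$ on $[t_0,\infty)$ for large $i$. If $K$ is large enough in terms of $y$, the displayed quantity is then at least $y(t+\lambda)$ for all $t\ge\lambda$. By (2.4), both $(g_n^{SI})^x$ and $(Ih_n)^x$ are at least $y$ on $[\lambda,\infty)$. Hence both rescaled estimators are at least $y$ at the point $2\lambda$, where $g^x$ is bounded. Since $y$ is arbitrary, the theorem follows. □

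**3. Comparison of the Estimators.** We next decide when the four constants differ. Let $\kappa=k*k$, and define
$$\theta_1=\sup_{t>0}\frac2{t^2}\int_0^t[\kappa(0)-\kappa(s)]\,ds,\qquad \theta_2=\sup_{t>0}\frac{\kappa(0)-\kappa(t)}t,\qquad \theta_3=\sup_{0<s<t}\frac{k(s)-k(t)}{t-s}.$$
The critical values of $c$ are
$$\gamma_j=\Big(\frac{\rho\,\theta_j}{\beta\|k\|}\Big)^{2/3},\qquad j=1,2,3.$$
Note that $\gamma_3=\infty$ if $k$ is not Lipschitz.

**THEOREM 3.** Let $c>0$.

(i) In both cases, $\Lambda_3<\Lambda_2$ if $c<\gamma_3$, and all four constants are equal if $c\ge\gamma_3$.

(ii) In Case A, for $j=1,2$, we have $\Lambda_j<\Lambda_0$ if and only if $c<\gamma_j$.

**PROOF.** Since $R$ is convex, $\mu^*$ minimizes it over $\mathcal M_j$ if and only if
$$\int(\mu-\mu^*)\,q^*\ge0\quad\text{for all }\mu\in\mathcal M_j,\qquad\text{where } q^*=p+\rho\mu^*/\|\mu^*\|.\tag{3.1}$$

First take $\mu^*=k_c$. In Case A with $j=2$, condition (3.1) says that
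$$\beta t-\frac{\rho\,[\kappa(0)-\kappa(t/c)]}{c^{1/2}\|k\|}\ge0\qquad\text{for all } t\ge0.$$
With $j=1$ it says that the integral of this expression over every interval $[0,t]$ is nonnegative. These conditions are $c\ge\gamma_2$ and $c\ge\gamma_1$, respectively. This proves (ii).

With $j=3$, in either case, (3.1) holds if $q^*$ is nondecreasing. Conversely, moving a little mass of $k_c$ to the right shows that (3.1) forces $q^*(s)\le q^*(t)$ for almost all $s\in(-c,c)$ and $t>s$. Since $q^*$ is always nondecreasing on $(-\infty,0)$ and on $(c,\infty)$, it is then nondecreasing almost everywhere. This happens exactly when $c\ge\gamma_3$. Thus $\Lambda_3=\Lambda_0$ if and only if $c\ge\gamma_3$.

It remains to show that $\Lambda_2=\Lambda_3$ implies $\Lambda_3=\Lambda_0$. Along a minimizing sequence for $\Lambda_2$, the laws $\nu$ have bounded means and so are tight. By lower semicontinuity the infimum is attained, say at $\mu^*=k_c*\nu$. The support of $\nu$ contains $0$, since otherwise a shift to the left would lower $R$. Hence $\mu^*$ is bounded away from zero on compact subsets of $(-c,c)$.

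Suppose that $\Lambda_2=\Lambda_3$ and that $\nu$ is not the unit mass at $0$. The distribution function of $\mu^*$ then lies strictly below that of $k_c$ on $(-c,c)$. So every sufficiently small bounded perturbation of $\mu^*$ with integral zero, supported in a given compact subset of $(-c,c)$, stays in $\mathcal M_3$. By (3.1), $q^*$ is constant almost everywhere on $(-c,c)$. That is,
$$\mu^*=\lambda(y-p)\quad\text{a.e. on }(-c,c),\qquad\text{for some }\lambda>0\text{ and some } y.$$

But $\mu^*$ is nondecreasing on $(-c,0)$, being a mixture of translates of $k_c$ to the right. In Case A this is already a contradiction.

In Case B it shows that $\mu^*$ is a positive constant on $(-c,0)$. Letting $t\downarrow-c$, we see that $\nu\{0\}>0$. Both $\nu\{0\}k_c$ and $\mu^*-\nu\{0\}k_c$ are nondecreasing on $(-c,0)$, so $k_c$ is constant there. Thus $k$ is uniform, and $\mu^*$ is nondecreasing on all of $(-c,c)$. This contradicts the strict decrease of $y-p$ on $(0,c)$.

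So $\nu$ is the unit mass at $0$, and $\Lambda_3=\Lambda_2=\Lambda_0$. □

**REMARKS.** (a) Under (2.2) and for $0<c<\gamma_3$, no choice of weights lets isotonizing after smoothing match isotonizing before it. In contrast with Mammen's comparison of mean square errors, no kernel in our class reverses the order. We have not identified the best nonrandom weights. Theorem 1 places their constant between $\Lambda_2$ and $\Lambda_1$.

(b) For the kernel $k(t)=\frac34(1-t^2)_+$ we have $\theta_1\approx0.361$, $\theta_2\approx0.399$ and $\theta_3=3/2$. Suppose that $g$ is linear and that (2.2) holds. Applying (2.6) to $k_{c_n}'$ shows that $g_{1n}$ is eventually increasing on $[a,b]$ whenever $\beta c^{3/2}>\rho\|k'\|$. So for
$$1.23<\beta c^{3/2}/\rho<1.93$$
the kernel estimator is already monotone, and every correction coincides with it. Yet $c<\gamma_3$ in this range, so isotonizing first still lowers the uniform error.

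(c) For the uniform kernel, $\gamma_3=\infty$. In Case A, $\Lambda_2$ is the root $y$ of
$$2c\sum_{j\ge0}(y-2\beta cj)_+^2=\rho^2,$$
and $\Lambda_3=y_0-\beta c$ for $c\le y_0/(4\beta)$. Both formulas are verified as in (2.3). For the first, let $u$ equal $(y-2\beta cj)_+$ on $[2cj-c,2cj+c)$, $j\ge0$. For the second, shift the triangle of (2.3) to the left by $c$. At $c=y_0/(4\beta)$ the constants $\Lambda_0,\Lambda_2,\Lambda_3$ are about $0.816y_0$, $0.770y_0$ and $0.750y_0$.

**4. Behavior at the End Points.** Cheng and Lin measure the uniform error on the same interval $[a,b]$ on which they later isotonize. On that interval, convergence in probability and convergence w.p.1 give different answers. The reason is that the errors entering $g_{1n}(a)$ are repeatedly renewed as $n$ grows, as in the law for delayed sums of Lai (1974).

**THEOREM 4.** Assume (2.2). Let $g\in C^1[0,1]$ be nondecreasing with $\beta=\max_{[a,b]}g'>0$, and define the $\Lambda_j$ with $p(t)=\beta t$. Put $D_n^*=r_n^{-1}\|g_n^{SI}-g\|_{[a,b]}$.

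(i) $\limsup D_n^*=\Lambda_0$ w.p.1.

(ii) If $na_n^2r_n\to\infty$, then $D_n^*\to\Lambda_1$ in probability.

The condition in (ii) holds whenever $c>0$, and also for $a_n=n^{-1/3}$.

**PROOF.** For $c>0$, the upper bound in (i) was obtained after (2.9), and for $c=0$ there is nothing to prove. For the lower bound, (2.5) gives $g_n^{SI}(a)\le\bar g_{1n}(a,a+\eta r_n)$. Apply Lemma 1(iii) with $u=-\rho\mu/\|\mu\|$, where $\mu=k_c*U[0,\eta]$. This yields
$$\limsup D_n^*\ge\rho\|\mu\|-\beta\eta,$$
and the right side tends to $\Lambda_0$ as $\eta\downarrow0$.

The lower bound in (ii) follows from Theorem 1 on letting $J$ increase to $(a,b)$. Here we use that $\Lambda_1$ is concave, and hence continuous, in $\beta>0$.

For the upper bound it again suffices to treat positive errors. Let $\nu$ be as in the proof of Theorem 1(ii), with support in $[0,T]$, and let $s=s(x)$. With the present $\beta$, inequality (2.9) holds throughout $[a,b]$. If $s\le b-Tr_n$, it bounds the error at $x$ by $(R(k_c*\nu)+o(1))r_n$, as before. If $s>b-Tr_n$, then (2.5) bounds that error by $g_{1n}(s)-g(s)$.

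The bias of $g_{1n}$ is $o(r_n)$. Cover $[b-Tr_n,b]$ by $O(r_n/a_n)$ intervals of length $a_n$. On each of them, integration by parts and Doob's inequality show that $\sup|g_{1n}-Eg_{1n}|$ has second moment $O(1/(na_n))$. Hence, for every $\eta>0$,
$$P\Big(\sup_{[b-Tr_n,\,b]}|g_{1n}-Eg_{1n}|>\eta r_n\Big)=O\Big(\frac1{na_n^2r_n}\Big)\to0 .$$
Taking the infimum over $\nu$ completes the proof. □
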